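# Facets with right-hand side at most one of the maximum k-balanced subgraph polytope, and complete descriptions for classes of complete signed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Figueiredo, Frota and Labbé modelled the maximum $k$-balanced subgraph problem with representative variables and found some facets of the resulting polytope, all with right-hand side 0 or 1. We characterize all facets with these right-hand sides, for every signed graph and every $k\ge2$. Those with right-hand side 0 come from stable set polytopes. Those with right-hand side 1 are determined by a touching condition and one rank condition per vertex. The rank condition becomes purely combinatorial for 0/1 coefficients and for graphs without negative edges.

For complete signed graphs with any given vertex order, we determine exactly when nonnegativity and two families of clique inequalities describe the polytope. They do so, for instance, when the positive edges form a distance-hereditary graph of stability number at most $k$. We also describe the polytope for $k=2$ when the signed graph is complete and its positive edges form a cograph. On a family of such graphs with $n$ vertices, the earlier families of inequalities together overestimate the optimum by a factor of at least $\min\{k,\sqrt n/3\}$, whereas the clique inequalities give its exact value.

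*Keywords:* Signed graph; Balanced graph; Representatives formulation; Facets; Perfect graph.

## 1. Introduction

Let $G=(V,E,s)$ be a *signed graph*, that is, a simple graph on $V=\{1,\dots,n\}$ whose edges are split by $s$ into a set $E^+$ of positive edges and a set $E^-$ of negative edges. We write $G^+=(V,E^+)$ and $G^-=(V,E^-)$, and call $G$ *complete* if every two vertices are joined by an edge. For $k\in\{1,\dots,n\}$, the graph $G$ is *$k$-balanced* if $V$ splits into at most $k$ groups with no negative edge inside a group and no positive edge between groups.

**Definition 1.1** ($k$-MBS problem)**.** Given $G$ and $k$, find a largest vertex set that induces a $k$-balanced subgraph. Its size is denoted by $v(G,k)$.

Balance goes back to Cartwright and Harary [8] for two groups and to Davis [13] for several. For $k=2$, the polytope in the space of vertex variables was studied by Barahona and Mahjoub [2] and recently by Coutinho [12]. For complete $G$ and $k=n$, the problem is the complement of cluster vertex deletion in $G^+$. Hosseinian and Butenko [19] studied that case in the vertex space, and Cao and Li [7] solved it in polynomial time on chordal graphs.

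For general $G$ and $k$, Figueiredo, Frota and Labbé [16] introduced a representatives formulation and its polytope $P_{G,k}$. They determined when several constraints of the formulation and the negative-clique inequalities define facets. They gave sufficient conditions for the positive-clique inequalities, and proved validity for five more families. Every facet they exhibit has right-hand side 0 or 1. We know of no later work on the facets of $P_{G,k}$.

In this paper we strengthen these results in three ways.

1. For every $G$ and $k\ge2$, we characterize all facets with right-hand side 0 or 1 (Theorems 3.2 and 3.3). We list those with 0/1 coefficients (Theorem 3.4) and a family that can have negative coefficients (Theorem 3.5). This gives necessary and sufficient conditions for the positive-clique inequalities (Corollary 3.6).
2. For complete $G$, we characterize when clique inequalities describe $P_{G,k}$ (Theorem 4.1). One of the conditions is that $k$ be at least the stability number of $G^+$. For complete $G$ with $G^+$ a cograph, we also describe $P_{G,2}$ (Theorem 4.6).
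3. We exhibit complete signed graphs on which the clique inequalities close a gap of factor at least $\min\{k,\sqrt n/3\}$ left by the families of [16] (Proposition 5.1).

Several ingredients come from elsewhere. The link between representatives formulations and stable set polytopes is known for coloring and stable set problems [4, 5, 6]. Without its cardinality constraint, the formulation has an equivalent form with two variables per inequality. For such systems Johnson and Padberg [21] characterized the clique facets, and Theorem 3.4 is the counterpart of their result with the cardinality constraint present. Sewell [23] related the completeness of these facets to the perfection of an auxiliary graph on the variables. Theorem 4.1 is proved without his result and gives conditions on the ordered graph $G^+$ itself. It uses a theorem of Cameron and Hell [3]. When all groups have at most two vertices, it is close to the work on co-2-plexes in [14, 15].

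We use the following terms. The stability number and the stable set polytope of a graph $F$ are $\alpha(F)$ and $\mathrm{STAB}(F)$. *Positive* and *negative cliques* are cliques of $G^+$ and $G^-$. A *hole* is a chordless cycle of length at least four, and it is *long* if its length is at least five. An *antihole* is the complement of a hole. A *house* consists of a hole of length four and a fifth vertex, the *roof*, adjacent to exactly two consecutive vertices of the hole. A *gem* consists of an induced path $P_4$ on four vertices and a vertex adjacent to all four. A *cograph* is a graph with no induced $P_4$.

## 2. Integer formulation

For $p\in V$, let
$$D'(p)=\{j>p: pj\notin E^-\},\qquad D(p)=D'(p)\cup\{p\},$$
and let $O(j)=\{p: j\in D(p)\}$. An *arc* is an element of $A^0=\{(p,j): j\in D(p)\}$. The arc $(p,j)$ has *representative* $p$ and *pair* $\{p,j\}$, and it is a *loop* if $j=p$. The formulation of [16] has a variable $x^p_j$ for each arc, equal to one when $p$ represents $j$:

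$$\text{maximize } \sum_{(p,j)\in A^0}x^p_j \tag{1}$$

subject to

$$\sum_{p\in O(j)}x^p_j\le1,\qquad j\in V, \tag{2}$$
$$\sum_{p\in V}x^p_p\le k, \tag{3}$$
$$x^p_j\le x^p_p,\qquad p\in V,\ j\in D'(p), \tag{4}$$
$$x^p_i+x^p_j\le x^p_p,\qquad ij\in E^-,\ p\in O(i)\cap O(j), \tag{5}$$
$$x^p_i+x^q_j\le1,\qquad ij\in E^+,\ p\in O(i),\ q\in O(j)\setminus\{p\}, \tag{6}$$
$$x\in\{0,1\}^{A^0}. \tag{7}$$

The polytope $P_{G,k}$ is the convex hull of the solutions of (2)–(7). It depends on the order of the vertices. We write $x(W)$ for the sum of the variables of $W\subseteq A^0$, and $x^p(K)=\sum_{j\in K}x^p_j$.

A *cluster* is a nonempty vertex set $S$ containing no negative edge. Its representative is $r(S)=\min S$. Its vector $\chi^S\in\{0,1\}^{A^0}$ has ones on the arcs $(r(S),j)$ with $j\in S$. Borrowing a term from [24], we say that two vertex sets *touch* if they intersect or are joined by a positive edge. Otherwise they are *apart*.

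The solutions of (2)–(7) are exactly the sums $\chi^{S_1}+\dots+\chi^{S_l}$ with $0\le l\le k$ and $S_1,\dots,S_l$ pairwise apart clusters.

Let $G_p=G^-[D'(p)]$. The clusters with representative $p$ are the sets $\{p\}\cup I$ with $I$ stable in $G_p$. Their vectors span the coordinate subspace of the arcs with representative $p$, which we denote by $\mathbb R^{D(p)}$.

## 3. Polyhedral study

From now on $2\le k\le n$. The polytope $P_{G,k}$ is full-dimensional and contains the origin. Each facet is therefore defined by a unique inequality $a^Tx\le b$ with coprime integer coefficients $a^p_j$. The number $b$ is a nonnegative integer, which we call the *right-hand side* of the facet. Given $a$, the *value* of a cluster $S$ is $a^T\chi^S$.

We first show that facets with a small right-hand side do not depend on $k$.

**Lemma 3.1.** *Let $a$ and $b$ be integral with $0\le b<k$. Then $a^Tx\le b$ is valid, or facet defining, for $P_{G,k}$ if and only if it is so for $P_{G,n}$.*

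*Proof.* If a solution violates the inequality, then at most $b+1$ of its clusters of positive value already violate it. This proves the claim on validity.

Suppose the inequality is valid, and let $x$ be a tight solution in $P_{G,n}$. No cluster of $x$ has negative value, since it could be deleted. Hence at most $b$ clusters have positive value. Let $y$ be the sum of their vectors, and let $z_1,\dots,z_l$ be the vectors of the other clusters. Then
$$x=\sum_{i=1}^l(y+z_i)-(l-1)y$$
is an affine combination of tight solutions with at most $b+1$ clusters. So the two faces have the same affine hull. □

**Theorem 3.2** (Right-hand side zero)**.** *The facets of $P_{G,k}$ through the origin are defined by:*

*(a) $x^p_p\ge0$, for each $p$ with $D'(p)=\emptyset$;*

*(b) $\sum_{j\in D'(p)}w_jx^p_j\le w_0x^p_p$, for each $p$ with $D'(p)\neq\emptyset$ and each facet $w^Tz\le w_0$ of $\mathrm{STAB}(G_p)$.*

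*Proof.* These facets correspond to the facets of the cone generated by $P_{G,k}$. Each cluster is a solution and each solution is a sum of clusters. The cone is therefore the product, over $p\in V$, of the cones generated by $\{1\}\times\mathrm{STAB}(G_p)$. The facets of a product come from those of its factors, and the facets of the factors are (a) and (b). □

In particular, for a negative clique $K\subseteq D'(p)$, the *negative-clique inequality*
$$x^p(K)\le x^p_p \tag{8}$$
is valid. By [22], for $K\ne\emptyset$ it defines a facet exactly when $K$ is a maximal clique of $G_p$. This is Lemma 3.6 of [16], where maximality must be understood within $D'(p)$.

We turn to right-hand side one. Choose a nonempty set $R\subseteq V$ and weights $w^p\in\mathbb Z_+^{D'(p)}$ for $p\in R$. Let $\alpha_p$ be the maximum $w^p$-weight of a stable set of $G_p$, and consider
$$\sum_{p\in R}\Big(\sum_{j\in D'(p)}w^p_jx^p_j-(\alpha_p-1)x^p_p\Big)\le1. \tag{9}$$
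Every cluster has value at most one. Call a cluster *heavy* if its value is one. Call it *free* if its value is zero and it is apart from some heavy cluster.

**Theorem 3.3** (Right-hand side one)**.**

*(a) Inequality (9) is valid for $P_{G,k}$ if and only if every two heavy clusters touch.*

*(b) A valid inequality (9) defines a facet if and only if, for each $p\in V$, the vectors of the heavy and free clusters with representative $p$ span $\mathbb R^{D(p)}$.*

*(c) Every facet with right-hand side one has the form (9).*

*Proof.* We prove (a) and (b) for any integral inequality $a^Tx\le1$ under which all clusters have value at most one.

Two heavy clusters that are apart form a solution of value two. If there are no such clusters, every solution contains at most one cluster of positive value. This proves (a).

A tight solution thus consists of one heavy cluster and some free clusters. Conversely, a heavy cluster is a tight solution. So is a free cluster together with a heavy cluster apart from it. Hence the tight solutions have the same linear span as the heavy and free clusters. This span is a direct sum over the representatives. Since the hyperplane $a^Tx=1$ misses the origin, the face is a facet exactly when the span is $\mathbb R^{A^0}$. This proves (b).

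For (c), let $a^Tx\le1$ define a facet, and let $R$ be the set of representatives of heavy clusters. If $p\notin R$, then $\mathbb R^{D(p)}$ is spanned by clusters of value zero, so $a$ vanishes on it.

Let $p\in R$ and $j\in D'(p)$. By (b), some heavy or free cluster $S$ with representative $p$ contains $j$. Suppose $a^p_j<0$. Then $S\setminus\{j\}$ either has value at least two, or is heavy and apart from a heavy cluster. Both cases contradict validity. Thus $w^p=(a^p_j)_{j\in D'(p)}$ is nonnegative. The largest value of a cluster with representative $p$ is $a^p_p+\alpha_p$, and it equals one. □

### 3.1. Facets based on subgraph structures

We now make the rank condition explicit in two cases.

The *conflict graph* $H$ has vertex set $A^0$. Distinct arcs $(p,i)$ and $(q,j)$ are adjacent in $H$ if

- $p\ne q$ and their pairs touch, or
- $p=q$ and $ij\in E^-$.

Two arcs are adjacent exactly when no solution uses both. Hence the *clique inequality*
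$$x(W)\le1 \tag{10}$$
is valid exactly when $W$ is a clique of $H$.

**Theorem 3.4** (Clique facets)**.** *The facets of $P_{G,k}$ with right-hand side one and nonnegative coefficients are the inequalities (10) in which*

*(i) $W$ is a maximal clique of $H$, and*

*(ii) whenever $(p,p)\notin W$, the set $\{p\}$ is apart from the pair of some arc of $W$.*

*Proof.* Since $\{p\}$ and $\{p,j\}$ have value at most one, all coefficients of such a facet are 0 or 1. So it has the form (10) for a clique $W$. If $W\cup\{e\}$ is a larger clique, the variable of $e$ vanishes on the face. Hence (i) is necessary.

Let $W_p=\{j:(p,j)\in W\}$. This set is either $\{p\}$ or a possibly empty negative clique in $D'(p)$. A cluster with representative $p$ is heavy exactly when it meets $W_p$. Consequently, a cluster of value zero is free exactly when it is apart from the pair of some arc of $W$.

If (ii) fails at $p$, no cluster with representative $p$ is free. The heavy ones all satisfy $x^p(W_p)=x^p_p$, so they do not span $\mathbb R^{D(p)}$.

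Assume (i) and (ii). If $W_p=\{p\}$, all clusters with representative $p$ are heavy. Otherwise $\{p\}$ is free, and $\{p,i\}$ is heavy for each $i\in W_p$. Let $j\in D'(p)\setminus W_p$. By (i), some arc of $W$ is not adjacent to $(p,j)$. If this arc is $(p,i)$, then $\{p,i,j\}$ is a heavy cluster. If it has another representative, then $\{p,j\}$ is free. These clusters span $\mathbb R^{D(p)}$, and Theorem 3.3 applies. □

Theorem 3.4 also decides which negative-positive-clique inequalities of [16, Lemma 3.8] define facets, since they have the form (10).

For the second case, let $T_p$, $p\in R$, be pairwise touching clusters with $r(T_p)=p$. Taking for $w^p$ the indicator of $T_p\setminus\{p\}$ in (9) gives
$$\sum_{p\in R}\Big(x^p(T_p\setminus\{p\})-(|T_p|-2)\,x^p_p\Big)\le1. \tag{11}$$
When $E=\emptyset$, inequalities of this kind are familiar from plant location [9]. Call a vertex set *separated* if it is apart from some $T_q$.

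**Theorem 3.5** (Touching-family inequality)**.** *Inequality (11) is valid for $P_{G,k}$. It defines a facet if and only if the following conditions hold.*

*(i) For $p\in R$ and $i\in T_p\setminus\{p\}$, the set $T_p\setminus\{i\}$ is separated.*

*(ii) If $p\in R$ and $j\in D(p)\setminus T_p$ has a negative neighbor in $T_p$, then it has only one such neighbor $i$, and $(T_p\setminus\{i\})\cup\{j\}$ is separated.*

*(iii) For $p\notin R$ and $j\in D(p)$, the set $\{p,j\}$ is separated.*

*Moreover, a facet (9) has the form (11) whenever the support of each $w^p$ contains no negative edge. In particular, if $E^-=\emptyset$, these are all the facets with right-hand side one.*

*Proof.* A cluster $S$ with representative $p\in R$ has value $1-|T_p\setminus S|$. It is heavy exactly when it contains $T_p$, which gives validity. It is free exactly when it is separated and misses just one vertex of $T_p$. A cluster with representative outside $R$ is free exactly when it is separated.

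Suppose the heavy and free clusters with representative $p$ span $\mathbb R^{D(p)}$. Then there is at least one of them. For each $j\in D'(p)$, one of them contains $j$ and one avoids $j$, since otherwise all would satisfy $x^p_j=0$ or all would satisfy $x^p_j=x^p_p$. Subsets of separated sets are separated, so (i)–(iii) follow.

Conversely, assume (i)–(iii). For $p\notin R$, the clusters in (iii) span $\mathbb R^{D(p)}$. For $p\in R$, the clusters $T_p$ and $T_p\setminus\{i\}$ span the coordinates indexed by $T_p$. Each remaining coordinate $j$ is obtained from the heavy cluster $T_p\cup\{j\}$ or from the free cluster in (ii).

For the last assertion, let $T_p$ consist of $p$ and the support of $w^p$. Then $T_p$ is a heavy cluster. If $w^p_j\ge2$, every cluster with representative $p$ that avoids $j$ has negative value, contrary to the second paragraph. Thus $w^p$ is the indicator of $T_p\setminus\{p\}$. □

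As an example, let $G$ be complete on five vertices with $E^+=\{14,15,45,24,35,23\}$. The clusters $\{1,4,5\},\{2\},\{3\},\{4,5\}$ satisfy (i)–(iii) and give the facet
$$x^1_4+x^1_5-x^1_1+x^2_2+x^3_3+x^4_5\le1.$$

Now let $K$ be a positive clique, and let $R_j\subseteq O(j)$, $j\in K$, be pairwise disjoint. The *positive-clique inequality* of [16] is
$$\sum_{j\in K}\sum_{i\in R_j}x^i_j\le1. \tag{12}$$
Vertices $j$ with $R_j=\emptyset$ can be removed from $K$, so we assume there are none. Put $R=\bigcup_{j\in K}R_j$, and write $\varphi(i)=j$ for $i\in R_j$.

**Corollary 3.6** (Positive-clique inequality)**.** *Inequality (12) defines a facet of $P_{G,k}$ if and only if*

*(a) $K$ is a maximal positive clique, and $j\in R_j$ for each $j\in K$;*

*(b) $O(j)\subseteq R$ for each $j\in K$;*

*(c) for each non-loop arc $(i,j)$ with $i,j\notin K$ such that either $i\notin R$, or $i\in R$ and $j\varphi(i)\in E^-$, some vertex of $K$ has no positive edge to $i$ or to $j$.*

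*Proof.* Apply Theorem 3.5 with $T_i=\{i,\varphi(i)\}$. Suppose (12) is a facet, and let $u$ belong to $K$ or be positively joined to all of $K$. Then $\{u\}$ is not separated. Condition (iii) gives $u\in R$, and (i) gives $T_u=\{u\}$. This proves (a).

Assume (a). A set is then separated exactly when it is apart from a vertex of $K$. The maximality of $K$ gives (i), and it gives (iii) for loops. Condition (iii) for arcs ending in $K$ is equivalent to (b). The remaining cases of (iii), together with (ii), are equivalent to (c). □

Lemma 3.7 of [16] imposes the conclusion of (c) on all non-loop arcs outside $K$. It also omits the requirement $j\in R_j$, which is needed. For the positive path $1,2,3$, take $K=\{2,3\}$, $R_2=\{1\}$ and $R_3=\{2,3\}$. The hypotheses of that lemma hold, but $x^1_2+x^2_3+x^3_3\le1$ is dominated by $x^1_2+x^2_2+x^3_3\le1$.

## 4. Complete descriptions for complete signed graphs

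In this section $G$ is complete. The clusters are then the cliques of $G^+$, and $D'(p)$ is the set of positive neighbors of $p$ that are larger than $p$.

A graph is *weakly chordal* if neither it nor its complement has a long hole. We use four known facts.

- **(F1)** The stable set polytope of a perfect graph is described by nonnegativity and the clique inequalities [11].
- **(F2)** A graph is perfect if and only if it has no odd hole and no odd antihole [10].
- **(F3)** Weakly chordal graphs are perfect [18].
- **(F4)** Take a family of connected subgraphs of a weakly chordal graph, and join two members when they share a vertex or are linked by an edge. The resulting graph is weakly chordal [3].

We also use repeatedly that two nonadjacent vertices of an odd hole or odd antihole have incomparable neighborhoods in it.

### 4.1. When clique inequalities suffice

Let $Q_G$ be the set of vectors $x\ge0$ satisfying all inequalities (8) and all clique inequalities (10). It contains $P_{G,n}$.

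Let $F(p)$ be the set of negative neighbors of $p$. For $B\subseteq F(p)$, let $U_p(B)$ be the set of vertices of $D'(p)$ with a positive neighbor in $B$. We write $U_p(u)$ for $U_p(\{u\})$.

The *local graph* $L_p$ has vertex set $D'(p)\cup F(p)$. Its edges are the negative edges inside $D'(p)$ and the positive edges between $D'(p)$ and $F(p)$. Thus $F(p)$ is stable in $L_p$, and $u\in F(p)$ has neighborhood $U_p(u)$.

**Theorem 4.1.** *Let $G$ be a complete signed graph. Then $P_{G,k}=Q_G$ if and only if $k\ge\alpha(G^+)$ and the following conditions hold.*

*(C1) $G^+$ has no long hole.*

*(C2) $G^+$ has no induced house whose roof is smaller than both its neighbors in the house.*

*(C3) $L_p$ is perfect for every $p\in V$.*

Condition (C3) does not follow from the other two. If $G^+$ consists of an induced path on five vertices with middle vertex 1 and a vertex adjacent to all five, then $G^+$ is chordal and $L_1$ is a hole of length five.

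The proof needs three lemmas.

**Lemma 4.2.** *Assume (C1) and (C2). If $B,B'\subseteq F(p)$ are touching clusters, then one of $U_p(B)$ and $U_p(B')$ contains the other. In particular, $U_p(B)=U_p(u)$ for some $u\in B$.*

*Proof.* We work in $G^+$. Suppose that $i\in U_p(B)\setminus U_p(B')$ and $j\in U_p(B')\setminus U_p(B)$. The set $B\cup B'$ is connected, and none of its vertices is adjacent to both $i$ and $j$. Take a shortest path in $B\cup B'$ from a neighbor of $i$ to a neighbor of $j$. Adding $i$ and $j$ gives a path $\Pi$ with at least four vertices, whose only possible chord is $ij$. The neighbors of $p$ on $\Pi$ are $i$ and $j$.

If $ij\notin E^+$, then $\Pi$ and $p$ form a long hole. Otherwise the vertices of $\Pi$ induce a hole, which has length four by (C1). Together with $p$ it forms a house with roof $p<i,j$, contrary to (C2).

The last assertion follows by applying the first to the singletons of $B$. □

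The next lemma is the main step. It splits a fractional point into clusters in a way that is economical for many families of clusters at once. Call $W\subseteq A^0$ *thin* if any two of its arcs with the same representative are adjacent in $H$. For a family $\mathcal M$ of clusters, let $\mathcal M^\perp$ be the family of clusters that touch every member of $\mathcal M$. Call $\mathcal M$ *nested* if, for each $p$, the sets $U_p(B)$ with $B\in\mathcal M$ and $B\subseteq F(p)$ form a chain under inclusion.

**Lemma 4.3.** *Assume (C1)–(C3), and let $x\ge0$ satisfy (8). There are weights $\lambda_S\ge0$ on the clusters with $x=\sum_S\lambda_S\chi^S$ and with the following property. For every nested family $\mathcal M$ there is a thin set $W$, all of whose pairs belong to $\mathcal M^\perp$, such that*
$$\lambda(\mathcal M^\perp)\le x(W).$$

*Proof.* Fix $p$. For $u\in F(p)$, let $\omega_u$ be the maximum of $x^p(K)$ over the negative cliques $K\subseteq U_p(u)$, including the empty one. Weight the vertices of $L_p$ by
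$$z_j=x^p_j\quad(j\in D'(p)),\qquad z_u=x^p_p-\omega_u\quad(u\in F(p)).$$
By (8), these weights are nonnegative. A clique of $L_p$ contains at most one vertex of $F(p)$, so its weight is at most $x^p_p$.

By (C3) and (F1), $z$ is a nonnegative combination of incidence vectors of stable sets $I$ of $L_p$, with coefficients $\mu_I$ summing to $x^p_p$. Assign the weight $\mu_I$ to the cluster $\{p\}\cup(I\cap D'(p))$, adding weights when clusters coincide. Doing this for every $p$ gives $\lambda$ with $x=\sum_S\lambda_S\chi^S$.

A stable set containing $u\in F(p)$ avoids $U_p(u)$. Hence the clusters with representative $p$ that meet $U_p(u)$ have total weight at most $x^p_p-z_u=\omega_u$.

Let $\mathcal M$ be nested. We choose the arcs of $W$ separately for each $p$.

If no member of $\mathcal M$ is contained in $F(p)$, then $\{p\}\in\mathcal M^\perp$, and we put $(p,p)$ in $W$. The clusters with representative $p$ have total weight $x^p_p$.

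Otherwise, by Lemma 4.2, the smallest set of the chain at $p$ equals $U_p(u)$ for some $u\in F(p)$. A cluster with representative $p$ touches every member not contained in $F(p)$, and it touches a member $B\subseteq F(p)$ exactly when it meets $U_p(B)$. So it belongs to $\mathcal M^\perp$ exactly when it meets $U_p(u)$. Choose a negative clique $K\subseteq U_p(u)$ with $x^p(K)=\omega_u$, and put the arcs $(p,j)$, $j\in K$, in $W$. Their pairs belong to $\mathcal M^\perp$. The members of $\mathcal M^\perp$ with representative $p$ have total weight at most $x^p(K)$.

The set $W$ is thin, and summing over $p$ gives the inequality. □

**Lemma 4.4.** *If $P_{G,k}=Q_G$, then $H$ is perfect.*

*Proof.* Suppose that $Z\subseteq A^0$ induces an odd hole or odd antihole with clique number $\omega$. A loop $(p,p)$ is not adjacent to a non-loop arc $(p,j)$, and each of its neighbors is a neighbor of $(p,j)$. So $Z$ does not contain both.

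Let $z$ equal $1/\omega$ on $Z$ and zero elsewhere. For each $p$ that represents a non-loop arc of $Z$, choose a negative clique $K_p\subseteq D'(p)$ maximizing $z^p(K_p)$, and raise the coordinate $(p,p)$ to this maximum. The resulting vector $x$ satisfies (8).

Let $W$ be a clique of $H$. Replace each raised loop $(p,p)\in W$ by the arcs $(p,j)$, $j\in K_p$. This gives a clique $W'$ with $x(W)=z(W')\le1$. Thus $x\in Q_G$.

However, $x(Z)=|Z|/\omega>\alpha(H[Z])$, while every solution uses at most $\alpha(H[Z])$ arcs of $Z$. So $x\notin P_{G,k}$, a contradiction. The lemma follows from (F2). □

*Proof of Theorem 4.1. Sufficiency.* We first show that $G^+$ is weakly chordal. By (C1), it suffices to exclude antiholes of length at least six. In the complementary cycle of such an antihole, take five consecutive vertices centered at its smallest vertex. They induce a house in $G^+$ with that vertex as roof, contrary to (C2).

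Let $\Gamma$ be the graph on the clusters in which touching clusters are adjacent. By (F4) and (F3), $\Gamma$ is perfect.

Let $x\in Q_G$, and take $\lambda$ from Lemma 4.3. Let $\mathcal M$ be a maximal clique of $\Gamma$. Then $\mathcal M^\perp=\mathcal M$, and $\mathcal M$ is nested by Lemma 4.2. The set $W$ given by Lemma 4.3 is thin and its pairs touch one another. So $W$ is a clique of $H$, and
$$\lambda(\mathcal M)\le x(W)\le1.$$
By (F1), $\lambda$ is a convex combination of families of pairwise apart clusters. The representatives of such a family form a stable set of $G^+$, so the family has at most $\alpha(G^+)\le k$ members. Hence $x\in P_{G,k}$.

*Necessity.* Assume $P_{G,k}=Q_G$. The singletons of a maximum stable set of $G^+$ give a point of $Q_G$, so $k\ge\alpha(G^+)$. By Lemma 4.4, $H$ is perfect.

Suppose $G^+$ has a long hole. If it is odd, its loops induce an odd hole in $H$. If it is even, replace the loops of two consecutive vertices by the arc joining them, which amounts to the contraction used in [14]. This again gives an odd hole in $H$. So (C1) holds.

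Suppose $G^+$ has an induced house with roof $p$ adjacent to $i,j>p$, and with further vertices $u,w$, where $iu,uw,wj\in E^+$. The clusters $\{p,i,j\}$, $\{u\}$ and $\{w\}$ touch pairwise, so (11) gives
$$x^p_i+x^p_j-x^p_p+x^u_u+x^w_w\le1.$$
Set these five variables to $1/2$ and all others to zero. This point violates the inequality and satisfies (8). The five arcs induce a path and an isolated vertex in $H$, so the point also satisfies (10). This contradiction proves (C2).

Finally, suppose $L_p$ has an odd hole or odd antihole $Z$. Any two vertices of $Z\cap F(p)$ have incomparable neighborhoods in $L_p$. By Lemma 4.2, they are not joined by a positive edge. Map each $j\in Z\cap D'(p)$ to $(p,j)$ and each $u\in Z\cap F(p)$ to $(u,u)$. This embeds $L_p[Z]$ as an induced subgraph of $H$, contradicting perfection. So (C3) holds by (F2). □

Under the conditions of Theorem 4.1, the graph $H$ and its induced subgraphs $G_p$ are perfect. Inequalities (8) and (10) can then be separated by maximum weight clique computations in perfect graphs. By [17], any linear function can be optimized over $P_{G,k}$ in polynomial time in this case.

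**Corollary 4.5.** *Let $G$ be complete, and suppose $G^+$ has no induced house, gem or long hole. Then (C1)–(C3) hold for every vertex order, and $P_{G,k}=Q_G$ for all $k\ge\alpha(G^+)$.*

*Proof.* Only (C3) needs proof. As there is no gem, $D'(p)$ contains no induced $P_4$ of $G^+$. It contains none of $G^-$ either, because $P_4$ is self-complementary.

An antihole of $L_p$ of length at least seven has at most two vertices in $F(p)$, and if there are two they are consecutive on the complementary cycle. Its other vertices contain an induced $P_4$, which is impossible.

An odd hole of $L_p$ must meet $F(p)$, for the same reason. By parity it also has an edge inside $D'(p)$. It therefore has consecutive vertices $b,u,i,j$ with $u\in F(p)$ and $b,i,j\in D'(p)$. In $G^+$, the sequence $u,i,p,j$ is an induced path, and $b$ is adjacent to all four of its vertices. This is a gem. Hence $L_p$ is perfect by (F2). □

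Corollary 4.5 covers the cases in which $G^+$ is chordal bipartite or distance-hereditary [1]. The latter class includes forests and cographs.

### 4.2. Two groups

For $k=2$, another family appears. Let $W$ and $W'$ be thin sets, possibly empty or overlapping, such that the pair of each arc of $W$ touches the pair of each arc of $W'$. Consider
$$x(W)+x(W')\le2. \tag{13}$$
A cluster uses at most one arc of a thin set. If two clusters are apart and one uses an arc of $W$, the other uses no arc of $W'$. So (13) is valid for $P_{G,2}$. It includes (3), with $W$ the set of loops and $W'=\emptyset$. It also includes (10), with $W=W'$.

**Theorem 4.6.** *If $G$ is complete and $G^+$ is a cograph, then for every vertex order $P_{G,2}$ is described by nonnegativity, (8) and (13).*

*Proof.* Conditions (C1)–(C3) hold by Corollary 4.5. We claim that every family of clusters is nested. Otherwise, by Lemma 4.2, there are $p$ and $u,w\in F(p)$ with $uw\notin E^+$, and vertices $i\in U_p(u)\setminus U_p(w)$ and $j\in U_p(w)\setminus U_p(u)$. Then $u,i,j,w$ or $u,i,p,j$ is an induced $P_4$ of $G^+$, according to whether or not $ij$ is positive.

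Let $x$ satisfy the system, and take $\lambda$ from Lemma 4.3. For any family $\mathcal K$ of clusters, apply that lemma with $\mathcal M=\mathcal K^\perp$ and with $\mathcal M=\mathcal K$. The two thin sets obtained define an inequality (13). Since $\mathcal K\subseteq\mathcal K^{\perp\perp}$, we get
$$\lambda(\mathcal K)+\lambda(\mathcal K^\perp)\le2. \tag{14}$$

What remains is the description of stable sets of size at most two, a topic of [20]. We include the argument. Let $\Lambda=\sum_S\lambda_S$. Form a bipartite graph on two copies of the set of clusters, each weighted by $\lambda$, and join clusters that are apart. The complement of a vertex cover consists of a family $\mathcal K$ on one side and a subfamily of $\mathcal K^\perp$ on the other. By (14), every vertex cover has weight at least $2\Lambda-2$.

By the max-flow min-cut theorem, there are edge weights $f\ge0$ of total at least $2\Lambda-2$ whose sum at each copy of $S$ is at most $\lambda_S$. For each unordered pair $\{S,T\}$ of apart clusters, put $y_{ST}=(f_{ST}+f_{TS})/2$. Then $\sum_Ty_{ST}\le\lambda_S$, and the total $Y$ of these numbers is at least $\Lambda-1$. Now
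$$x=\sum_{\{S,T\}}y_{ST}(\chi^S+\chi^T)+\sum_S\Big(\lambda_S-\sum_Ty_{ST}\Big)\chi^S.$$
The coefficients are nonnegative and sum to $\Lambda-Y\le1$. As the origin is a solution, $x\in P_{G,2}$. □

## 5. Strength of the linear relaxations

The clique inequalities can improve the bound for objective (1) by an unbounded factor. We compare them with the families in Lemmas 3.5–3.12 of [16]. The code of [16] also has a heuristic search for cliques in a conflict graph, used when these families give no cut. That search is not part of the comparison.

**Proposition 5.1.** *For every $h\ge3$ there is a complete signed graph $G$ on $n=h^2$ vertices, with $G^+$ a cograph, such that for every $2\le k\le n$:*

*(a) $v(G,k)=h$, and the maximum of (1) over $Q_G$ is $h$;*

*(b) the maximum of (1) subject to $x\ge0$, (2)–(6) and all inequalities of Lemmas 3.5–3.12 of [16] is at least $h\min\{k,h/3\}$.*

*Proof.* Split $V$ into $h$ blocks of size $h$, the first being $V_1=\{1,\dots,h\}$. Make the edges inside blocks negative and all other edges positive.

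A cluster has at most one vertex in each block. A solution with two or more clusters lies inside one block. Hence $v(G,k)=h$ for every $k$. Corollary 4.5 gives $Q_G=P_{G,n}$, which proves (a).

Let $t=\min\{1/3,k/h\}$. For $p\in V_1$, set $x^p_p=t$ and $x^p_j=t/h$ for $j\notin V_1$. Set all other variables to zero. Then $y_j=\sum_{p\in O(j)}x^p_j$ equals $t$ for every $j$, so the objective value is $nt=h\min\{k,h/3\}$. Constraints (2) and (3) hold, and we check the other families in turn.

- A negative clique lies in one block. So (8) holds, and with it (4) and (5).
- In (12), each representative occurs at most once, and at most one loop of $V_1$ occurs. The left-hand side is at most $t+h(t/h)=2t$. This also covers (6) and the strengthened positive-edge inequalities.
- The left-hand side of a negative-positive-clique inequality is the sum of those of (8) and (12). It is at most $3t\le1$, and the right-hand side is 1.
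- The two families of hole inequalities are empty, because $G$ is complete.
- The inequality of a cycle $C$ with one negative edge has right-hand side $|C|-1$. Its left-hand side is at most $2\sum_{j\in C}y_j\le2|C|/3\le|C|-1$.
- A positive-star inequality has a center $p$, a set $J$ of at most $k$ leaves, and right-hand side $k$. Its left-hand side is at most $ky_p+\sum_{j\in J}y_j\le2k/3$.

This proves (b). □

For $k=n$, the order $\sqrt n$ of this gap is the largest possible among complete signed graphs with $G^+$ perfect. Such a graph has a positive clique or a negative clique of size at least $\sqrt n$, so $v(G,n)\ge\sqrt n$, while (2) bounds the objective by $n$.

## 6. Conclusion

We have characterized the facets of $P_{G,k}$ with right-hand side at most one for all signed graphs and all $k\ge2$, and shown that they do not depend on $k$. For complete signed graphs, Theorem 4.1 says exactly when the clique inequalities (8) and (10) give the whole polytope.

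Complete descriptions for $2<k<\alpha(G^+)$ remain open, even when $G$ is complete and $G^+$ is a cograph. It would also be useful to know for which graphs the facets of Theorems 3.2 and 3.3 suffice. We have not tested the new inequalities computationally.
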